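# MISALIGNED PCA WITH LARGE DELAYS: THE EXACT PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the samples of a rank-one signal are shifted by large unknown delays, their covariance is no longer of low rank, and Principal Component Analysis (PCA) stops estimating the signal. We find the smallest signal-to-noise ratio (SNR) at which any function of the sample covariance can still estimate it. We assume bounded SNR and delays uniform on a window $\{0,\dots,d_{\max}\}$ proportional to the signal length $p$. For $n$ samples and autocorrelation matrix $R_h$, the threshold is $d_{\max}\sqrt{2\log p/n}\,/\lambda_1(R_h)$. Above it, we give the optimal correlation in closed form and attain it with a multiscale algorithm that makes one pass over the covariance. At sufficiently low SNR the same limits hold for all functions of the raw data. The transition is caused by a gradual loss of phase coherence across scales of frequency.

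## 1. INTRODUCTION

PCA recovers a rank-one signal from noisy samples exactly when the SNR exceeds $\sqrt{p/n}$ [2, 3]. Motivated by gene expression time series, Tibau-Puig, Wiesel, Nadakuditi and Hero [1] asked how much SNR is needed to estimate the signal from the sample covariance when each sample has its own unknown delay. For uniform delays they obtained the PCA threshold
$$\frac{d_{\max}}{\lambda_1(R_h)}\sqrt{\frac pn}.\tag{1}$$
This result concerns one estimator, and it measures correlation with a population eigenvector, which is a mixture of shifts of the signal. It also rests on finite-rank perturbation theory, whereas the delays simulated in [1] reach $p/2$.

Later work belongs mostly to multi-reference alignment. Abbe et al. [4] showed that two moments identify the signal when the delay distribution is aperiodic, so that order $\mathrm{SNR}^{-2}$ samples suffice for fixed $p$. See [5] for three-dimensional rotations. The results of [6, 7, 8] concern delays uniform on the whole circle, where the covariance carries no phase information. Sharp thresholds are known for structured spiked models of bounded rank [9, 10]. To our knowledge, neither the threshold nor its order in $p$ was known for a window proportional to $p$.

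In this paper we determine the threshold and the whole curve of optimal accuracy. The threshold is (1) with $p$ replaced by $2\log p$. There are two parts to the argument. The first is an algorithm that aligns the Fourier phases of the signal on larger and larger bands. The second shows that every estimator loses as much coherence at each scale as this algorithm does.

Several ideas come from elsewhere. Merging blocks recursively is a device from Dyson's work on long-range chains [11] and from group synchronization on grids [12]. Our converse refines the Mermin–Wagner argument [13], and obstructions of that kind appear for synchronization in [12]. A similar flow across scales was derived non-rigorously by Kosterlitz [14] for inverse-square ferromagnets. The main new ingredient is an inequality for posterior samples that gives this flow with its exact constant.

Section 2 states the model and Section 3 the algorithm. Section 4 contains the main theorem, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

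We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\lambda_1$ for the largest eigenvalue. With $\zeta=e^{-2\pi\mathrm i/p}$, the Fourier transform of a vector is $\hat x_u=p^{-1/2}\sum_k x[k]\zeta^{uk}$, and $\hat S$ is the matrix $S$ in the Fourier basis. A *band* is an interval of frequencies. Logarithms are natural.

## 2. PROBLEM FORMULATION

The model of [1] is
$$x_i=a_iC_{d_i}h+\epsilon_i,\qquad i=1,\dots,n.\tag{2}$$
Here $h\in\mathbb R^p$, $C_d$ is the circular shift by $d$, $a_i\sim N(0,\mathrm{SNR})$ and $\epsilon_i\sim N(0,I_p)$. We take $d_i$ uniform on $\{0,\dots,d_{\max}\}$, and all these variables are independent. The sample covariance is $S=n^{-1}\sum_ix_ix_i^T$.

Fix an even Lipschitz function $f\ge0$ on the circle with mean 1. Let $\mathcal H_f$ be the set of real signals with power spectrum $f$:
$$\hat h_u=\sqrt{f_u/p}\;z_u,\qquad f_u=f(2\pi u/p),\qquad |z_u|=1 .$$
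These signals have $\|h\|\to1$. They share one autocorrelation matrix $R_h=[h^TC_{i-j}h]_{ij}$, and $\lambda_1(R_h)\to\max f$. We say that $h$ has *random phases* if the $z_u$, $0<u<p/2$, are independent and uniform on the unit circle.

Put $L=d_{\max}+1$, $b=\mathrm{SNR}/L$ and $A=nb^2$. We let $p\to\infty$ with
$$\mathrm{SNR}=O(1),\qquad \frac Lp\to\alpha\in(0,1),\qquad \frac{2\log p}{A}=\frac{2L^2\log p}{n\,\mathrm{SNR}^2}\to\kappa\in(0,\infty).\tag{3}$$
Thus $A\asymp\log p$, $b=O(1/p)$, and $n$ is at least of order $p^2\log p$.

Let $P$ be the projection onto the first $L$ time coordinates, written in the Fourier basis. Then
$$E\hat S_{uv}=\delta_{uv}+b\sqrt{f_uf_v}\,z_u\bar z_vP_{uv},\qquad P_{uv}=\frac{1-\zeta^{L(u-v)}}{p\,(1-\zeta^{u-v})}\quad(u\ne v).\tag{4}$$
Each entry of $\hat S$ therefore measures a relative phase, with a precision that decays like $(u-v)^{-2}$.

## 3. ALGORITHMS

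The weights $\Xi_{uv}=\frac p2(1-\zeta^{u-v})(1-\zeta^{-L(u-v)})$ cancel the decay in (4):
$$\Xi_{uv}P_{uv}=1-\cos\big(2\pi L(u-v)/p\big).\tag{5}$$
Suppose we have phase estimates $g_u$, with $|g_u|=1$, on two disjoint bands $I,I'$ of length $\ell$. We compare the bands through
$$T_{II'}=\frac1{b\ell^2}\sum_{u\in I,\,v\in I'}\Xi_{uv}\,\bar g_u\hat S_{uv}g_v,\qquad T_{II}=0 .$$
The factor $1/b$ is for the analysis and does not affect the output.

Fix an integer $B\ge3$ and let $\ell_0=\lceil(\log p)^{1/3}\rceil$. Take the largest length $\ell_*=\ell_0B^j$ for which at least $B$ disjoint bands fit in $(0,p/2)$, and place as many as fit. We call them *root bands*. Split each one recursively into $B$ equal children, down to leaves of length $\ell_0$. The multiscale estimator $h^{\rm MS}$ is computed as follows.

1. **Leaves.** On each leaf, start from $g=1$ and set $g_{u+1}=g_u\exp\big(\mathrm i\arg(\Xi_{u+1,u}\hat S_{u+1,u})\big)$. This is frequency marching, as in [6].

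2. **Merging.** For a band with children $1,\dots,B$, form the Hermitian matrix $T=[T_{ij}]$. Let $\theta_i$ be the arguments of the entries of its leading eigenvector, and let $r_{ij}=\arg(e^{-\mathrm i\theta_i}T_{ij}e^{\mathrm i\theta_j})$ for $i\ne j$. If some $|r_{ij}|>(\log p)^{-1/4}$, set $t=0$. Otherwise let $t$ be the mean-zero minimizer of
$$\sum_{i<j}c_{i-j}(r_{ij}-t_i+t_j)^2,\qquad c_m=\frac1{\pi^2(m^2+1)} .$$
Multiply $g$ on child $i$ by $e^{\mathrm i(\theta_i+t_i)}$.

3. **Roots.** Add the mirror images of the root bands, with $g_{-u}=\bar g_u$. Form $T$ on all these bands, setting $T_{I,-I}=0$. Since $T_{-I,-I'}=\overline{T_{II'}}$, it has a unit leading eigenvector with $v_{-I}=\bar v_I$. Output the real unit vector whose Fourier coefficients are $v_Ig_u/\sqrt{\ell_*}$ for $u\in I$, and zero elsewhere.

The algorithm needs $d_{\max}$, but neither $f$ nor the SNR. Given $\hat S$, it takes $O(p^2)$ operations.

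## 4. STATISTICS OF THE MISALIGNED COVARIANCE

The optimal squared correlation with the signal turns out to be
$$\rho=\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{\big(f(\omega)^2-\kappa\big)_+}\;d\omega .\tag{6}$$

**Theorem 4.1.** *Assume (2) and (3), and let $\varepsilon>0$.*

*(a) If $B$ is a large enough constant, then uniformly over $h\in\mathcal H_f$,*
$$\Pr\big(\langle h^{\rm MS},h\rangle^2\ge\rho-\varepsilon\big)\to1 .$$

*(b) Let $h$ have random phases. Every unit-norm estimator $\tilde h$ computed from $S$, even with knowledge of $f$, $d_{\max}$ and the SNR, satisfies*
$$\Pr\Big(\max_k\,\langle\tilde h,C_kh\rangle^2\le\rho+\varepsilon\Big)\to1 .$$

*(c) If in addition $\mathrm{SNR}^2\,p\log p\to0$, then (b) holds for every estimator computed from $x_1,\dots,x_n$.*

Part (a) is proved in Appendix A.2, and parts (b) and (c) in Appendix A.6. Since $\rho>0$ exactly when $\max f>\sqrt\kappa$, the phase transition is at
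$$\mathrm{SNR}^*=\frac{d_{\max}}{\lambda_1(R_h)}\sqrt{\frac{2\log p}{n}} .\tag{7}$$
Below (7), no amount of computation extracts from $S$ a vector correlated with any shift of $h$. Detection is much easier: $\operatorname{tr}S$ reveals the presence of a signal as soon as $\mathrm{SNR}\gg\sqrt{p/n}$.

An estimator that commutes with circulant orthogonal matrices performs equally well on all of $\mathcal H_f$. For such estimators the converse holds for each individual signal. This applies to PCA under (b), and to the combinatorial MisPCA estimator of [1] under (c).

Here is the intuition behind (6). Suppose that bands of length $\ell$ have been aligned internally, and that the aligned part of the signal has amplitude $\nu$, initially $\sqrt f$. Comparisons between bands then have size $\nu^2$. Merging $B$ bands leaves phase errors of variance about $\log B/(A\nu^4)$, and these reduce $\nu^4$ by $2\log B/A$. The loss is the same at every scale. After $\log p/\log B$ merges, either $\nu^4=f^2-\kappa$ or coherence has already run out.

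## 5. EXAMPLES

### 5.1. Flat spectra and pulses

For $f\equiv1$, formula (6) reads
$$\rho=\sqrt{\big(1-(\mathrm{SNR}^*/\mathrm{SNR})^2\big)_+}.$$
The squared correlation has a square-root onset, whereas in the spiked model [2] the onset is linear. The fidelity $|\langle\tilde h,h\rangle|=0.7$ used in [1] is reached at about $1.15\,\mathrm{SNR}^*$.

A rectangular pulse of fixed width $W$ has $f(\omega)=\sin^2(W\omega/2)/(W\sin^2(\omega/2))$. The threshold for this spectrum is $(d_{\max}/W)\sqrt{2\log p/n}$. Only the frequencies with $f>\sqrt\kappa$ contribute to (6).

### 5.2. Multi-reference alignment

Parts (a) and (b) use the law of the amplitudes only through (8) below, which also holds when $a_i\equiv\sqrt{\mathrm{SNR}}$. They therefore give the exact sample threshold for recovery from the second moment in the model of [4], with delays uniform on a window. It is $n=2d_{\max}^2\log p/(\mathrm{SNR}\,\lambda_1(R_h))^2$.

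## 6. CONCLUSIONS

For large uniform misalignments and bounded SNR, we have found the exact threshold and optimal accuracy of estimation from the sample covariance, together with a fast algorithm that attains them. The theorem does not cover the regime $n\asymp p$ of [1], where (7) is unbounded, or other delay distributions. Outside the range of part (c), higher moments of the raw data may do better than $S$.

## A. APPENDIX

Unless stated otherwise, constants may depend on $f,\alpha,\kappa,B,\varepsilon$ and the bound on the SNR. We write $Y=O_*(y)$ if $\|Y\|_{L^k}=O(y)$ for every fixed $k$.

The vectors $s_j=(a_i1\{d_i=j\})_{i\le n}$, $0\le j<L$, are orthogonal. Write $\|s_j\|^2=nb\tau_j$. By direct calculation and Bernstein's inequality,
$$E\tau_j=1,\qquad \operatorname{Var}\tau_j\le 3L/n,\qquad \Pr\Big(\max_j|\tau_j-1|\le C\sqrt{L\log p/n}\Big)\to1 .\tag{8}$$

### A.1. The variance of one merge

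**Lemma A.1.** *Let $\mathcal L$ be the graph Laplacian on $\{1,\dots,B\}$ with weights $c_{i-j}$, and $\mathcal L^+$ its pseudoinverse. Then $\sigma_B:=B^{-1}\operatorname{tr}\mathcal L^+\le\log B+C$, with $C$ absolute.*

*Proof.* All constants in this proof are absolute. Extend vectors to $\mathbb Z$ by reflection in $\frac12$ and $B+\frac12$, and put $(\mathcal L'x)_i=\sum_{m\in\mathbb Z}c_m(x_i-x_{i+m})$. The vectors $e_k(i)=\sqrt{2/B}\cos(\pi k(i-\frac12)/B)$, $1\le k<B$, are eigenvectors of $\mathcal L'$, with eigenvalues
$$\gamma_k=\sum_mc_m\big(1-\cos(\pi km/B)\big)=\frac kB+O\Big(\frac{k^2}{B^2}\Big),\qquad \gamma_k\ge \frac{k}{CB} .$$
The difference $\mathcal K=\mathcal L'-\mathcal L$ is a Laplacian with weights at most $C[(i+j)^{-2}+(2B+2-i-j)^{-2}]\le C'c_{i-j}$. Hence $\mathcal L\preceq\mathcal L'\preceq C\mathcal L$. On mean-zero vectors this gives
$$\mathcal L^{-1}\preceq\mathcal L'^{-1}+C\mathcal L'^{-1}\mathcal K\mathcal L'^{-1}.$$
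Moreover,
$$e_k^T\mathcal Ke_k\le\frac CB\sum_{i,j}\frac{\min(1,k^2(i+j)^2/B^2)}{(i+j)^2}\le\frac{C\log(2k)}B .$$
So $\operatorname{tr}\mathcal L^+\le\sum_k\gamma_k^{-1}+CB\sum_kk^{-2}\log(2k)\le B\log B+CB$. ∎

### A.2. Proof of Theorem 4.1(a)

Condition on the amplitudes and delays, on the event in (8). The data in disjoint bands of $(0,p/2)$ are then independent. For a band $I$ of length $\ell$, with its estimate $g$, define
$$\mu_I=\frac1\ell\sum_{u\in I}\sqrt{f_u}\,z_u\bar g_u,\qquad \mu_I^\pm=\frac1\ell\sum_{u\in I}\sqrt{f_u}\,z_u\bar g_u\zeta^{\pm Lu}.$$

**Step 1: the noise in $T$.** Use an orthonormal basis of $\mathbb R^n$ that begins with the directions of the $s_j$. Then
$$nS=(HD+Y)(HD+Y)^T+ZZ^T .$$
Here $H=[h,C_1h,\dots,C_{L-1}h]$ has bounded norm, $D=\operatorname{diag}(\|s_j\|)$, and $Y,Z$ are independent standard Gaussian matrices with $L$ and $n-L$ columns.

Consider two bands of length $\ell$ that the algorithm compares. The corresponding Fourier block of $n^{-1}(HD+Y)(HD+Y)^T-bHH^T$ has operator norm
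$$O_*\big(b\sqrt{L\log p/n}+\sqrt{b\ell/n}+p/n\big).$$
The block $\Xi_{II'}$ has rank at most 4 and entries $O(\ell)$, so its trace norm is $O(\ell^2)$. By (4) and (5),
$$T_{II'}=\mu_I\bar\mu_{I'}-\tfrac12\sum_\pm\mu_I^\pm\overline{\mu_{I'}^\pm}+N_{II'}+O_*\big(A^{-1}+A^{-1/2}\sqrt{\ell/p}\big),\tag{9}$$
where $N_{II'}$ is the contribution of $ZZ^T/n$.

Let $\hat Z_I$ be the Fourier rows of $Z$ in $I$. These are standard complex Gaussian, so $\hat Z_I=(\hat Z_I\hat Z_I^*)^{1/2}U_I$, where $U_I$ has Haar-distributed orthonormal rows and is independent of the first factor. The estimate on $I$ uses only $\hat S_{II}$, which does not involve $U_I$.

For a Haar unitary $U$ of size $n-L$, the variable $\operatorname{tr}(MU)$ has second moment $\|M\|_F^2/(n-L)$ and is sub-Gaussian on that scale [15]. The product $U_IU_{I'}^*$ is distributed as a corner of such a matrix, and $\|\hat Z_I\|^2/n\to1$ in every $L^k$. Hence $N_{II'}=O_*(A^{-1/2})$.

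For $m=u-v$ we have $|\Xi_{uv}|^2\le2\pi^2m^2(1-\cos(2\pi Lm/p))$. Over two children the cosine averages out, because $\ell\to\infty$ and $0<\alpha<1$. For children $i\ne j$ of one band and large $p$, therefore,
$$E|N_{ij}|^2\le\frac{2\pi^2\big((i-j)^2+\frac16+o(1)\big)}{A}\le\frac{2}{A\,c_{i-j}} .\tag{10}$$
Each $U_i$ can be multiplied by a phase without changing its law. So, given $Y$ and the children's Gram matrices $\hat Z_i\hat Z_i^*$, the $N_{ij}$, $i<j$, are circularly symmetric, and real or imaginary parts of distinct ones are uncorrelated.

**Step 2: leaves.** Consider a leaf on which $f$ is bounded below by a positive constant. Step 1 with $\ell=1$ shows that $z_u\bar g_u$ has increments $O_*(A^{-1/2})$. Summing these increments, and using summation by parts for $\mu^\pm$, we get
$$|\mu_I|\ge\min_I\sqrt f-O_*(A^{-1/6}),\qquad \mu_I^\pm=O_*(\ell_0^{-1}+A^{-1/2})=O_*(A^{-1/3}).\tag{11}$$
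For any band, $|\mu^\pm|$ is at most the average of $|\mu^\pm|$ over its leaves. Leaves on which $f\le\delta$ have $|\mu^\pm|\le\sqrt\delta$. Since $\delta$ is arbitrary, $\mu^\pm=o_P(1)$ on every root band.

**Step 3: induction on the level.** Let $\kappa_B=\kappa(\sigma_B+2)/\log B$. Fix a root band on which the minimum $f_*$ of $f$ satisfies $f_*^2\ge\kappa_B$. Within this band, (9) and (11) give
$$T_{ij}=\mu_i\bar\mu_j+N_{ij}+O_*\big(A^{-2/3}+A^{-1/2}\sqrt{\ell/p}\big).\tag{12}$$
Define
$$y_0=\sqrt{f_*}-2A^{-1/12},\qquad y_{k+1}=y_k-\frac{\sigma^{(k)}}{2Ay_k^3}.$$
Here $\sigma^{(k)}=\sigma_B+1$ when $\ell_0B^k\le p/A$, and $\sigma^{(k)}$ is a large constant on the remaining $O(\log A)$ levels. By convexity, $y_{k+1}^4\ge y_k^4-2\sigma^{(k)}/A$. There are at most $\log p/\log B$ levels, so at each of them
$$y_k^4\ge f_*^2-\kappa_B+\kappa/\log B-o(1).\tag{13}$$
In particular $y_k$ is bounded away from zero.

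We claim that every band $I$ at level $k$ has a variable $\nu_I$, a function of $\hat S_{II}$ and $h$, such that
$$\nu_I\le|\mu_I|,\qquad E\nu_I=y_k,\qquad \operatorname{Var}\nu_I\le A^{-9/8}.\tag{14}$$
For a leaf, put $y'=\sqrt{f_*}-A^{-1/12}$. By (11), $\Pr(|\mu_I|<y')=O(A^{-2})$. So we may take $\nu_I$ to be $y'1\{|\mu_I|\ge y'\}$ minus a nonnegative constant.

Now suppose that (14) holds for the children of $I$, and write $y=y_k$. Call child $i$ *good* if $|\nu_i-y|\le A^{-1/16}$. The children are independent, and each is bad with probability at most $1/A$. By (12), the event
$$\mathcal E=\Big\{\max_{i\ne j}|T_{ij}-\mu_i\bar\mu_j|\le A^{-1/3}\Big\}$$
has probability $1-O(A^{-2})$.

Assume that $\mathcal E$ holds and at most one child is bad. The matrix $\mu\mu^*-\operatorname{diag}(|\mu_i|^2)$ has top eigenvalue $\lambda\ge y^2/2$, and its other eigenvalues are nonpositive. Its top eigenvector is proportional to $(\mu_i/(\lambda+|\mu_i|^2))_i$. Eigenvector perturbation gives, after a common rotation of the $\theta_i$,
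$$|\mu_i|\,\big|e^{\mathrm i\theta_i}-e^{\mathrm i\arg\mu_i}\big|=O(A^{-1/3}).\tag{15}$$
We now define a loss $\Lambda\ge0$ with $|\mu_I|\ge B^{-1}\sum_i\nu_i-\Lambda$, in three cases.

*Case 1: $\mathcal E$ holds and all children are good.* By (15), every $r_{ij}$ is $O(A^{-1/3})$, so the least-squares step is performed. Up to a common constant, the final errors $\phi_i=\theta_i+t_i-\arg\mu_i$ are the mean-zero weighted least-squares fit to
$$\arg\frac{T_{ij}}{\mu_i\bar\mu_j}=\operatorname{Im}\frac{N_{ij}}{\mu_i\bar\mu_j}+O_*\big(A^{-2/3}+A^{-1/2}\sqrt{\ell/p}\big).$$
They are $O(A^{-1/3})$, so $|\mu_I|\ge B^{-1}\sum_i\nu_i\cos\phi_i$. Take $\Lambda=(y+A^{-1/16})\sum_i\phi_i^2/(2B)$.

Multiplied by the indicator that all children are good, the leading terms in the last display are centered and uncorrelated. By (10), their variances are at most $(1+o(1))/(Ay^4c_{i-j})$. Their fit therefore has covariance at most $(1+o(1))\mathcal L^+/(Ay^4)$. This case contributes at most $(\sigma_B+o(1))/(2Ay^3)$ to $E\Lambda$ when $\ell\le p/A$, and $O(1/A)$ otherwise.

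*Case 2: $\mathcal E$ holds and exactly one child is bad.* This has probability $O(1/A)$. The algorithm ensures $t=O(A^{-1/4})$, so by (15) we may take $\Lambda=CA^{-1/4}$.

*Case 3: otherwise.* This has probability $O(A^{-2})$. Take $\Lambda=\max\sqrt f$.

Altogether $E\Lambda\le y_k-y_{k+1}$ and $E\Lambda^2=O(A^{-5/4})$. Let $\nu_I$ be $B^{-1}\sum_i\nu_i-\Lambda$, minus the nonnegative constant that makes its mean $y_{k+1}$. Its standard deviation is at most $B^{-1/2}A^{-9/16}+O(A^{-5/8})\le A^{-9/16}$. This proves (14).

**Step 4: roots.** By (13) and (14), every root band satisfies
$$|\mu_I|^2\ge\sqrt{(\min\nolimits_If^2-\kappa_B)_+}-o_P(1).$$
By (9) and Step 2, the final matrix satisfies $\|T-\mu\mu^*\|\le2\max f+o_P(1)$. Hence
$$\langle h^{\rm MS},h\rangle^2=\frac{\ell_*}p|v^*\mu|^2\ge\frac{\ell_*}p\big(\|\mu\|^2-4\max f\big)-o_P(1).$$
We have $\ell_*/p\le1/(2B)$, and the root bands with their mirrors miss only a fraction $O(1/B)$ of the frequencies. By Lemma A.1, $\limsup_{B\to\infty}\kappa_B\le\kappa$. The resulting Riemann sum exceeds $\rho-\varepsilon/2$ for large $B$. All the estimates are uniform in the phases of $h$. ∎

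### A.3. Reduction to Gaussian observations

In the *Gaussian model*, the $x_i$ are independent $N(0,I_p+bHH^T)$. In either model the spectrum can be lowered without knowing the phases: multiply each Fourier coordinate by a factor in $[0,1]$ and add independent noise to make the total noise white again. We call this operation *attenuation*.

**Lemma A.2.** *Uniformly over $\mathcal H_f$, the Kullback–Leibler divergence of model (2) from the Gaussian model is $O(1)$ for the law of $S$. Under the assumption of Theorem 4.1(c), it is $o(1)$ for the law of all the data.*

*Proof.* For the first claim, multiply the data matrix on the right by a Haar orthogonal matrix. This leaves $S$ unchanged and commutes in law with attenuation. By data processing, it suffices in both claims to treat a flat spectrum, with the SNR multiplied by $\max f$. A circulant orthogonal matrix then reduces $h$ to the first coordinate vector, and only the first $L$ rows contain signal.

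After the rotation, row $j$ is $s_j$ plus white noise. Given all the lengths and the earlier $s_i$, the vector $s_j$ is uniform on a sphere in a subspace of dimension $n'\ge n-L$. Let $s,s'$ be independent copies of it. The conditional $\chi^2$ divergence of the row from $N(0,(1+b)I_n)$ satisfies
$$1+\chi^2=(1+\eta)^{n/2}\,E\exp\frac{(1+b)\langle s,s'\rangle-b\|s\|^2}{1+2b},\qquad \eta=\frac{b^2}{1+2b}.$$
Since $Ee^{t\langle s,s'\rangle}\le e^{t^2\|s\|^4/(2n')}$,
$$\log(1+\chi^2)\le\frac{n\eta}2\Big[(1-\tau_j)^2+\tau_j^2\Big(\frac{(1+\eta)n}{n'}-1\Big)\Big].$$
By the chain rule, convexity and (8), the total divergence is $O(LA(L/n+b^2))=O(\mathrm{SNR}^2)$.

For the second claim, take one unrotated sample with delay $d$. Its coordinate $j<L$ has variance $(1+b)(1+e_j)$, where $e_j=(\mathrm{SNR}\,1\{d=j\}-b)/(1+b)$. With an independent copy $e'$,
$$1+\chi^2=E\prod_j(1-e_je_j')^{-1/2}.$$
The sum $\sum_je_je'_j=\mathrm{SNR}^2(1\{d=d'\}-1/L)/(1+b)^2$ has mean zero. Its second moment and $E\sum_je_j^2e_j'^2$ are both $O(\mathrm{SNR}^4/L)$, so $\chi^2$ has that order too. For $n$ samples the divergence is $O(n\,\mathrm{SNR}^4/L)=O(\mathrm{SNR}^2p\log p)$. ∎

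### A.4. Locality

Two experiments are within *Le Cam distance* $\delta$ if each can be simulated from the other with total variation error $\delta$, for every value of the parameter. Under a common prior, minimum mean-square errors for bounded quantities then differ by $O(\delta)$.

**Lemma A.3.** *Let $V=V_1\oplus V_2$ be Euclidean, with $\dim V_2\ge\dim V_1$, and let $0\preceq K\preceq C$. Consider $n$ samples from $N(0,O(I+bK)O^T)$, where the parameter $O$ is orthogonal on $V_1$ and the identity on $V_2$. Two such experiments $K,K'$ with the same $V_1$ have squared Le Cam distance*
$$O\Big(A\big[\|K_{11}-K'_{11}\|_1+\|(K^2)_{11}-(K'^2)_{11}\|_1+b\dim V_1\big]\Big).$$

*Proof.* Whiten the $V_2$ component and rotate it using the polar decomposition of the cross-covariance. After discarding coordinates that are independent noise, we obtain an equivalent experiment on $V_1\oplus V_1$. Before $O$ is applied, its covariance is
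$$\begin{pmatrix}I+bK_{11}&bR\\ bR&I\end{pmatrix},\qquad R^2=K_{12}(I+bK_{22})^{-1}K_{21}.$$
The matrix $R^2$ is within $O(b\dim V_1)$ of $(K^2)_{11}-K_{11}^2$ in trace norm. The divergence between two such experiments is $O(A[\|K_{11}-K'_{11}\|_F^2+\|R-R'\|_F^2])$. Conclude with Pinsker's inequality and the Powers–Størmer inequality $\|R-R'\|_F^2\le\|R^2-R'^2\|_1$, valid for $R,R'\succeq0$ [16]. ∎

If two bands have length at most $r$ and cyclic distance $\Delta\ge4r$, then
$$\|P_{II'}\|_1=O(r/\Delta).\tag{16}$$
Indeed, write $P_{uv}=p^{-1}(1-\zeta^{Lu}\zeta^{-Lv})\zeta^v/(\zeta^v-\zeta^u)$. Fix $u_0\in I$ and expand the last factor in powers of $(\zeta^u-\zeta^{u_0})/(\zeta^v-\zeta^{u_0})$. The $j$th term has rank at most 2 and trace norm $O(2^{-j}r/\Delta)$.

### A.5. Loss of coherence

We now work in a translation-invariant *complex model*. The $z_u$, $u\in\mathbb Z_p$, are independent and uniform on the unit circle. The $n$ samples are circular complex Gaussian with covariance $I+bP_z$, where $P_z=\operatorname{diag}(z)P\operatorname{diag}(\bar z)$.

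For a set $I$ of frequencies, let $\mathcal F_I$ be generated by the data and all the phases outside $I$. For a band $I$ of length $\ell$, let $z^0=z$, $z^1$ and $z^2$ be conditionally independent samples from the posterior given $\mathcal F_I$. Put
$$w^{ij}=z^i\overline{z^j},\qquad w=w^{10},\qquad m=\ell^{-1}\sum_{u\in I}w_u .$$
Then
$$Ew_u=E\big|E[z_u|\mathcal F_I]\big|^2,\qquad Ew_u\bar w_v=E\big|E[z_u\bar z_v|\mathcal F_I]\big|^2.\tag{17}$$
Each of these equals one minus a minimum mean-square error, and increases when $I$ shrinks.

**Proposition A.4.** *Under (3), for every $\varepsilon>0$ there are lengths $\ell\le p/A^{12}$ and numbers $q\le\sqrt{(1-\kappa)_+}+\varepsilon$ such that $E|m-q|^2\to0$.*

*Proof.* Define
$$Q(r)=E\big|E[z_0|\mathcal F_{[-r,r]}]\big|^2,\qquad G(\ell)=E|m|^2.$$
The function $Q$ is nonincreasing. Fix a large $B$ and split $I$ into $B$ equal children. If $m_i$ is the mean of $w$ on child $i$, then (17) gives
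$$G(\ell/B)-G(\ell)\ge E\Big[\frac1B\sum_i|m_i|^2-|m|^2\Big]\ge0 .\tag{18}$$
We will bound this decrement from below by nearly $2\log B/A$.

**Step 1: regular scales.** Consider the scales $\ell=B^j\in[A^4,p/A^{12}]$, and put $r=\lfloor\ell/A^3\rfloor$. Call $\ell$ *regular* if $Q(r)-Q(\ell)\le A^{-9/10}$. These differences sum to $O(\log A)$ over all scales. Hence there are $(1-o(1))\log p/\log B$ regular scales.

Fix a regular scale and put $q=Q(\ell)$. The estimates below are uniform in this choice. Call $u$ *interior* if $I_u=[u-r,u+r]$ lies in $I$. By (17),
$$Ew_u\ge q\ \text{ for all }u\in I,\qquad Ew_u\le q+o(1)\ \text{ for interior }u.\tag{19}$$

Let $u,v$ be interior with $|u-v|\ge\ell/A$, and reveal all phases outside $I_u\cup I_v$. Apply Lemma A.3 with $K=P$ and $K'=P\oplus P$, where $I_u$ lies in the first copy and $I_v$ in the second. Both matrices are projections, so (16) bounds the squared Le Cam distance by $O(1/A)$. The second experiment is a product of two independent experiments. Therefore
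$$Ew_u\bar w_v\le Q(r)^2+o(1)=q^2+o(1).\tag{20}$$
This covers all but a fraction $O(1/A)$ of the pairs in $I$. Together, (19) and (20) give $q^2\le G(\ell)\le q^2+o(1)$ and $E|m-q|^2\to0$.

**Step 2: the posterior covariance is small.** Regard $z_I/\sqrt\ell$ as a unit vector in $\mathbb R^{2\ell}$, and let $\mathcal C$ be its covariance given $\mathcal F_I$. We claim that
$$E\|\mathcal C\|_F=O(A^{-9/10}).\tag{21}$$
Cut $I$ into cells of length between $\ell/A^2$ and $2\ell/A^2$. The diagonal blocks of $\mathcal C$ contribute at most $2/A^2$ to $\|\mathcal C\|_F^2$. For $u$ in a cell $I'$, put $M_u=E[z_u|\mathcal F_{I'}]$, and let
$$\delta=\ell^{-1}\sum_{u\in I}\operatorname{Var}(M_u|\mathcal F_I).$$
The covariance of $z_u$ with a phase in another cell equals that of $M_u$. By Cauchy–Schwarz, the off-diagonal blocks contribute at most $\delta\|\mathcal C\|$. Hence $\|\mathcal C\|_F\le\delta+2/A$.

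All but a fraction $O(1/A)$ of the points $u$ have $I_u$ inside their cell. So $E\delta\le Q(r)-Q(\ell)+O(1/A)$, which proves (21).

**Step 3: a twisting identity.** For $1\le k\le B$, identify $I$ with $\{1,\dots,\ell\}$ and let $\varphi_u=\sqrt2\sin(\pi k(u-\frac12)/\ell)$ on $I$, with $\varphi=0$ elsewhere. For a smooth real function $\Phi$, put $\partial\Phi(w)=\frac d{dt}\Phi(e^{\mathrm it\varphi}w)|_{t=0}$. Define
$$J(w)=\sum_{u,v}|P_{uv}|^2(\varphi_u-\varphi_v)\operatorname{Im}(w_u\bar w_v),\qquad \mathcal D=J(w^{10})-J(w^{20}),$$
so that
$$\partial J=\sum_{u,v}|P_{uv}|^2(\varphi_u-\varphi_v)^2\operatorname{Re}(w_u\bar w_v).$$
The function $\varphi$ is $O(1/\ell)$-Lipschitz and $|P_{uv}|\le1/\operatorname{dist}(u,v)$. Hence $\sum|P_{uv}|^2(\varphi_u-\varphi_v)^2=O(1)$ and $\sup|J|=O(\log p)=O(A)$. We claim that, with $A'=2A/((1+b)(2+b))$,
$$E\,\partial\Phi(w)=\frac{A'}2E\big[(\Phi(w^{10})-\Phi(w^{20}))\,\mathcal D\big]+O(A^{-5}\sup|\Phi|).\tag{22}$$

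To prove this, fix $z^0$ and let $S$ denote the complex sample covariance. The posterior density of $z^1_I$ is proportional to $\exp(\frac{nb}{1+b}\operatorname{tr}SP_{z^1})$. Put $F=\mathrm i\operatorname{diag}\varphi$ and $\Gamma=\frac b{2+b}[F,P_{z^0}]$. The matrix $\Gamma$ is Hermitian and satisfies $\Gamma P_{z^0}+P_{z^0}\Gamma=\Gamma$. It follows that the two deformations of the samples,
$$x\mapsto e^{tF}x\qquad\text{and}\qquad x\mapsto(I+t\Gamma)x,$$
change their covariance at the same rate $b[F,P_{z^0}]$ at $t=0$. They therefore give the same derivative for the expected posterior mean of $\Phi(z^1\overline{z^0})$.

The first deformation rotates the posterior, and gives $E\partial\Phi$. The second gives the expected posterior covariance of $\Phi$ with
$$\frac{nb}{1+b}\operatorname{tr}\big[(\Gamma S+S\Gamma)P_{z^1}\big]=A'J(w^{10})+O\big(nb\,\|\Gamma\|_1\|S-I\|\big).$$
The commutator has rank at most $2\ell$ and Frobenius norm $O(1)$, so $\|\Gamma\|_1=O(b\sqrt\ell)$. Also $E\|S-I\|=O(\sqrt{p/n}+b)=O(p^{-1/2})$. The error term thus has mean $O(A\sqrt{\ell/p})=O(A^{-5})$. This proves (22).

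Taking $\Phi=J$ in (22) gives
$$\tfrac12A'E\mathcal D^2=E\partial J+o(1)=O(1).\tag{23}$$
The samples $z^0,z^1,z^2$ are exchangeable, and $J(w^{ij})=-J(w^{ji})$. Expanding $E(J(w^{10})+J(w^{02})+J(w^{21}))^2\ge0$ then gives $EJ^2\le E\mathcal D^2$. Now take $\Phi=J^3$ and use $(x^3-y^3)(x-y)\ge(x-y)^4/4$. We get $A\,E\mathcal D^4\le C\,EJ^2+O(A^{-2})$, so
$$\|\mathcal D\|_{L^4}=O(A^{-1/2}).\tag{24}$$

**Step 4: the cost of a twist.** Let $\psi(x)=\sqrt2\sin(\pi kx)$. Inside $I$, uniformly over $u\neq v$,
$$|P_{uv}|^2=(1+o(1))\,\frac{1-\cos(2\pi L(u-v)/p)}{2\pi^2(u-v)^2}.$$
The cosine averages out, so the total weight of $I\times I$ in $\partial J$ tends to
$$\frac1{2\pi^2}\iint_{[0,1]^2}\frac{(\psi(x)-\psi(y))^2}{(x-y)^2}\,dx\,dy\le k+1 .$$
For this bound, write the numerator as $8\cos^2(\pi k\frac{x+y}2)\sin^2(\pi k\frac{x-y}2)$. Integrating over $\frac{x+y}2$ gives a factor at most $\frac12+\frac1{2\pi k}$, and $\int_{\mathbb R} t^{-2}\sin^2(\pi kt/2)\,dt=\pi^2k/2$.

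Each pair in $I\times I$ has weight $O(\ell^{-2})$, so the pairs not covered by (20) contribute $o(1)$. Pairs with exactly one point in $I$ have total weight at most an absolute constant times $\sum_u\varphi_u^2/\operatorname{dist}(u,I^c)$, which is of order at most $\log(2k)$. Therefore
$$E\partial J\le q^2k+C_0\log(2k)+o(1),\tag{25}$$
with $C_0$ absolute. The factor $q^2$ expresses that coherence lost at fine scales makes coarse twists harder to detect.

**Step 5: each mode fluctuates.** Use the inner product $\ell^{-1}\sum_{u\in I}$. Let $\tilde\varphi$ be the projection of $\varphi$ onto the mean-zero functions that are constant on children. Then $\|\tilde\varphi\|^2\ge1-C_0k^{-2}-C_0k^2B^{-2}$. Put
$$X_k(w)=\frac1\ell\sum_{u\in I}\tilde\varphi_u\operatorname{Im}w_u .$$
By (19), $E\partial X_k=q\|\tilde\varphi\|^2+o(1)$.

We can write $X_k(w^{ij})=\Omega(z^i,z^j)$ for a real antisymmetric bilinear form $\Omega$. Let $\bar z_*=E[z|\mathcal F_I]$. Then
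$$X_k(w^{ij})=\xi^i-\xi^j+\eta^{ij},\qquad \xi^i=\Omega(z^i,\bar z_*),\qquad \eta^{ij}=\Omega(z^i-\bar z_*,z^j-\bar z_*).$$
The three terms are orthogonal, so $E(\xi^1-\xi^2)^2\le EX_k^2$. Moreover $E[(\eta^{ij})^2|\mathcal F_I]\le C\|\mathcal C\|_F^2$ and $\|\mathcal C\|_F\le1$. By (21), $\|\eta^{ij}\|_{L^{4/3}}=O(A^{-27/40})$. Hölder's inequality and (24) now give $A\,E|\eta^{ij}\mathcal D|=o(1)$.

Consequently, (22) with $\Phi=X_k$, followed by Cauchy–Schwarz and (23), yields
$$E\partial X_k=\frac{A'}2E[(\xi^1-\xi^2)\mathcal D]+o(1)\le\Big(\frac{A'}2\,EX_k^2\,\big(E\partial J+o(1)\big)\Big)^{1/2}+o(1).$$
If $q\ge\varepsilon$, we conclude from (25) that
$$EX_k^2\ge\frac2A\left(\frac{(1-C_0k^{-2}-C_0k^2B^{-2})_+^2}{k+C_0\varepsilon^{-2}\log(2k)}-o(1)\right).\tag{26}$$

**Step 6: summation.** The functions $\varphi$ for different $k$ are orthonormal. By Bessel's inequality, $\sum_kX_k^2\le B^{-1}\sum_i|m_i|^2-|m|^2$. So (18) and (26) give, at every regular scale with $Q(\ell)\ge\varepsilon$,
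$$G(\ell/B)-G(\ell)\ge\frac2A\big(\log B-C_\varepsilon-o(1)\big),\tag{27}$$
where $C_\varepsilon$ does not depend on $B$.

Take $\ell$ to be the largest regular scale. Step 1 gives $E|m-q|^2\to0$. If $q<\varepsilon$, we are done. Otherwise (27) applies at all regular scales, and (18) applies at the others. Summing,
$$q^2\le G(\ell)\le1-\kappa\,(1-C_\varepsilon/\log B)+o(1).$$
A large choice of $B$ finishes the proof. ∎

### A.6. Proof of Theorem 4.1(b) and (c)

If two sequences of laws have bounded Kullback–Leibler divergence, an event of vanishing probability under the reference law has vanishing probability under the other. By Lemma A.2, it suffices to prove the bound for arbitrary estimators in the Gaussian model.

Fix $\varepsilon'>0$ and a positive even step function $f^+$ with $f\le f^+\le f+\varepsilon'$. Let $h^+$ have spectrum $f^+$ and the phases of $h$, so that $\|h^+-h\|^2\le\varepsilon'$. By attenuation, $\tilde h$ is a randomized function of Gaussian data generated from $h^+$.

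Consider an interval of $(0,\pi)$ on which $f^+$ equals a constant $f_0$. Apply Proposition A.4 with $bf_0$ in place of $b$. This gives a length $\ell$ and a number $q\le\sqrt{(1-\kappa/f_0^2)_+}+\varepsilon'$. Tile the corresponding frequencies by bands of length $\ell$, staying at distance $p/A$ from the ends. Doing this on each interval leaves $o(p)$ frequencies uncovered.

For one such band $I$, reveal all phases outside $\pm I$. The real signals supported on $\pm I$ form a space $V_1\cong\mathbb C^I$. Apply Lemma A.3 to
$$K=\operatorname{diag}\big(\sqrt{f^+}\big)\,P\,\operatorname{diag}\big(\sqrt{f^+}\big)$$
acting on real signals, and to $K'=f_0P$ acting on $\mathbb C^p$.

The compressions of $K$ and $K'$ differ through the block $P_{I,-I}$, which has trace norm $O(\ell A/p)$ by (16). Those of $K^2$ and $K'^2$ differ in addition by the compression of $f_0P\operatorname{diag}(f^+-f_0)P$. Its trace norm is at most
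$$C\sum_{u\in I}\ \sum_{\operatorname{dist}(u,v)\ge p/A}|P_{uv}|^2=O(\ell A/p).$$
The Le Cam distance therefore tends to zero. By (17), $E|m-q|^2\to0$ also holds in the real model, uniformly in $I$. For $\Pi_I=E[z_Iz_I^*/\ell\mid\mathcal F_I]$ we obtain
$$\|\Pi_I\|\le\|\Pi_I\|_F=E\big[|m|^2\,\big|\,\mathcal F_I\big]^{1/2}\le q+o_{L^1}(1).\tag{28}$$

Let $\omega_I=2f_0\ell/p$ be the energy of $h^+$ in $\pm I$. Let $g_{I,k}$ be a unit vector along the restriction of $\widehat{C_{-k}\tilde h}$ to $I$, and put $Y_{I,k}=|g_{I,k}^*z_I|^2/\ell\in[0,1]$. By Cauchy–Schwarz,
$$\langle\tilde h,C_kh^+\rangle^2\le\sum_I\omega_IY_{I,k}+o(1).$$
Given the data, reveal the phases one band at a time. The conditional mean of $Y_{I,k}$ is at most that of $\|\Pi_I\|$, which does not depend on $k$. Since $\sum_I\omega_I^2=O(A^{-12})$, Azuma's inequality and a union bound show that the martingale deviations are $o_P(1)$ simultaneously for all $p$ shifts. With (28),
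$$\max_k\langle\tilde h,C_kh^+\rangle^2\le\frac1{2\pi}\int_{-\pi}^{\pi} f^+\Big(\sqrt{\big(1-\kappa/(f^+)^2\big)_+}+\varepsilon'\Big)\,d\omega+o_P(1).$$
As $\varepsilon'\to0$, the integral term tends to $\rho$ and $\|h^+-h\|\to0$. This proves (b) and (c). ∎
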